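\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\prox}{prox}
\begin{document}

\title[Halpern's method without common fixed points]{Halpern's method without common fixed points: the exact number of limits in hierarchical problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T_1,\dots,T_k$ be nonexpansive self-mappings, listed by priority, of a bounded closed convex set of dimension $d$ in a Hilbert space, $2\le d\le\infty$. A level is a conflict if its mapping fixes no solution of the preceding levels. We prove that exactly $\min\{c+1,d-1\}$ successive limits are needed to find a hierarchical fixed point of every problem with at most $c<k$ conflicts, by methods that use finitely many exact evaluations at each stage. The lower bound also holds for randomized methods with success probability above $2/3$, for weak limits and for firmly nonexpansive mappings. In particular, for $d>k$ the general problem needs $k$ limits, and a nested Halpern method with averaged type mappings attains this number.
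\end{abstract}
\maketitle

\section{Introduction}
Throughout the paper $H$ is a real Hilbert space and $C\subset H$ is nonempty, bounded, closed and convex. The dimension $d$ of $C$ is that of its affine hull. We write $P_D$ for the metric projection onto a closed convex set $D$ and $\Fix(T)$ for the fixed point set of $T$. A mapping $T:C\to C$ is called nonexpansive, nonspreading \cite{KT} or firmly nonexpansive if it satisfies, respectively,
\begin{gather*}
\|Tx-Ty\|\le\|x-y\|,\qquad 2\|Tx-Ty\|^2\le\|Tx-y\|^2+\|x-Ty\|^2,\\
\|Tx-Ty\|^2\le\langle x-y,Tx-Ty\rangle
\end{gather*}
for all $x,y\in C$. The third property implies the other two. We fix an anchor $u\in C$, a number $\delta\in(0,1)$ and a sequence $(\alpha_n)\subset(0,1)$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. The averaged type mapping of $T$ is $A_T=(1-\delta)I+\delta T$.

Halpern \cite{Halpern} proposed the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$ for a nonexpansive $T$. By the results of Chidume and Chidume \cite{CC} and Suzuki \cite{Suzuki}, it converges strongly to $P_{\Fix(T)}u$, with no further condition on $(\alpha_n)$, once $T$ is replaced by $A_T$. Iemoto and Takahashi \cite{IT} used a scheme of Moudafi \cite{Moudafi} to treat a nonexpansive and a nonspreading mapping together, and obtained weak convergence. Cianciaruso, Marino, Rugiano and Scardamaglia combined the two ideas.

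\begin{thm}[\cite{CMRS}]\label{cmrs}
Let $T:C\to C$ be nonexpansive, let $S:C\to C$ be nonspreading and assume that $\Fix(T)\cap\Fix(S)\ne\emptyset$. For $x_1\in C$ and $(\beta_n)\subset[0,1]$ put
$$x_{n+1}=\alpha_nu+(1-\alpha_n)[\beta_nA_Tx_n+(1-\beta_n)A_Sx_n].$$
Then $(x_n)$ converges strongly to a fixed point of $T$ if $\sum(1-\beta_n)<\infty$, of $S$ if $\sum\beta_n<\infty$, and of both if $\liminf\beta_n(1-\beta_n)>0$.
\end{thm}

The extensions in \cite{FLMR,Aoyama} keep the assumption of a common fixed point. Moudafi's scheme, however, was designed for the case in which there may be none. The weights then express a priority between the mappings. For a nonempty closed convex $D\subset C$ and a nonexpansive $T:C\to C$, let
$$\Sol(D,T)=\Fix(P_DT)=\{x\in D:\ \langle x-Tx,y-x\rangle\ge0\ \ \forall y\in D\}.$$
This set is again nonempty, closed and convex. Given $T_1,\dots,T_k$, put
\begin{equation}\label{levels}
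F_0=C,\qquad F_1=\Fix(T_1),\qquad F_i=\Sol(F_{i-1},T_i)\quad(2\le i\le k).
\end{equation}
The points of $F_k$ are the \emph{hierarchical fixed points}. We call the level $i\ge2$ a \emph{conflict} if $F_{i-1}\cap\Fix(T_i)=\emptyset$. If there is no conflict, $F_k$ is the set of common fixed points.

For $k=2$, the convergence theorems known to us for a single sequence need an additional hypothesis, for instance an error bound $\|x-T_1x\|\ge\gamma\dist(x,F_1)^\vartheta$ matched to the weights; see \cite{MM,MX}. In finite-dimensional bilevel convex minimization one obtains, without an error bound, that the distance to the solution set tends to zero \cite{Cabot,Solodov}. Convergence with no additional hypothesis is known if one takes two limits.

\begin{thm}[Xu \cite{Xu}]\label{xu}
Let $T_1,T_2:C\to C$ be nonexpansive. For $s,t\in(0,1)$ let $z_{s,t}$ solve $z=s[tu+(1-t)T_2z]+(1-s)T_1z$. Then $\lim_{t\to0}\lim_{s\to0}z_{s,t}=P_{F_2}u$.
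\end{thm}

In this paper we determine how many limits are really needed, for any number of mappings and in every dimension $d\ge2$. An \emph{input} is a $k$-tuple of nonexpansive self-mappings of $C$. An \emph{algorithm} asks, on each input, for finitely many values $T_ix$ and then returns a point of $H$. Each question, the decision to stop and the output may be arbitrary functions of the previous answers. A \emph{tower of height} $r\ge1$ is a family of algorithms $\Gamma_{n_r,\dots,n_1}$ indexed by $\N^r$. It \emph{converges to} $p$ on the input $\mathbf T$ if all the limits in
\begin{equation}\label{tower}
\lim_{n_r\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_r,\dots,n_1}(\mathbf T)
\end{equation}
exist and the result is $p$. Limits are strong unless otherwise stated. Every explicit iterative method, with any adaptive rule for its weights, is a tower of height one. The least height that solves a problem is its solvability complexity index in the sense of \cite{Hansen,BCHNS}.

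We prove that, for inputs with at most $c<k$ conflicts, the least height is
$$\min\{c+1,\ d-1\}.$$
It is the same whether one asks for $P_{F_k}u$ or for any point of $F_k$. Thus the single limit of Theorem \ref{cmrs} corresponds to $c=0$, and each conflict costs one more limit until the dimension stops the growth. For $d>k$ the general problem needs $k$ limits, and a nested form of the scheme of Theorem \ref{cmrs} attains this number. We also find the least height when one only asks that the distance to $F_k$ tend to zero, for $d<\infty$ and for sets with interior in an infinite-dimensional space. In particular, for three mappings in dimension three no explicit iterative method even approaches the solution set on all inputs.

The closest earlier result on lower bounds that we know is due to Neumann \cite{Neumann}. In computable analysis, he realized convex sets given by negative information as fixed point sets, and showed that projecting onto the fixed point set of one nonexpansive mapping has the strength of one limit. The use of Borel classes to bound heights appears in \cite{CH}, and hiding a solution from all the questions of a method is an idea of \cite{NY}. Our two main tools are geometric. Proposition \ref{lift} shows that passing to a face of a convex set can raise its Borel complexity by one at the price of one dimension. Proposition \ref{dimension} shows that this price must be paid.

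\section{Preliminaries}
We first list the facts on mappings that we use; see \cite{BC,KT,IT}.

\begin{lem}\label{basic}
\begin{enumerate}
\item If $T:C\to C$ is nonexpansive, then $B=I-T$ satisfies $\langle Bx-By,x-y\rangle\ge\frac12\|Bx-By\|^2$.
\item If $T:C\to C$ is nonexpansive or nonspreading, then $\Fix(T)$ is nonempty, closed and convex, $T$ is quasi-nonexpansive and $I-T$ is demiclosed at $0$.
\item Let $f:H\to\R$ be convex and continuous, and let $\prox_fx$ be the unique minimizer of $f+\frac12\|\cdot-x\|^2$. Then $\prox_f$ is firmly nonexpansive, and $y=\prox_fx$ if and only if $x-y\in\partial f(y)$.
\end{enumerate}
\end{lem}

The viscosity form of Halpern's theorem is the following.

\begin{lem}[\cite{Mainge,WS}]\label{visc}
Let $T:C\to C$ be quasi-nonexpansive with $I-T$ demiclosed at $0$, and let $V:C\to C$ be a strict contraction. For any $x_1\in C$, the sequence $x_{n+1}=\alpha_nVx_n+(1-\alpha_n)A_Tx_n$ converges strongly to the fixed point of $P_{\Fix(T)}V$.
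\end{lem}

In the next two Lemmas, $D\subset C$ is nonempty, closed and convex, and $T,T'$ are nonexpansive self-mappings of $C$. The first contains the argument behind Theorem \ref{xu}.

\begin{lem}\label{path}
Let $V:C\to C$ be a strict contraction, let $\beta\in(0,1)$ and let $z_\beta$ be the fixed point of $P_D(\beta V+(1-\beta)A_T)$. Then
\begin{equation}\label{pathineq}
\|z_\beta-P_DA_Tz_\beta\|\le\beta\diam C,\qquad \langle z_\beta-Vz_\beta,y-z_\beta\rangle\ge0\quad\forall y\in\Sol(D,T).
\end{equation}
As $\beta\to0$, $z_\beta$ converges strongly to the fixed point $z$ of $P_{\Sol(D,T)}V$.
\end{lem}
\begin{proof}
The first inequality holds because $P_D$ is nonexpansive. For $y\in\Sol(D,T)$ we have
$$\beta\langle z_\beta-Vz_\beta,y-z_\beta\rangle+(1-\beta)\delta\langle z_\beta-Tz_\beta,y-z_\beta\rangle\ge0$$
and $\langle z_\beta-Tz_\beta,y-z_\beta\rangle\le\langle y-Ty,y-z_\beta\rangle\le0$. This gives the second inequality. Taking $y=z$ in it, we get
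$$(1-\rho)\|z-z_\beta\|^2\le\langle z-Vz,z-z_\beta\rangle,$$
where $\rho<1$ is the Lipschitz constant of $V$. By demiclosedness, the weak cluster points of $z_\beta$ as $\beta\to0$ lie in $\Fix(P_DA_T)=\Sol(D,T)$. So the upper limit of the right-hand side is at most $0$.
\end{proof}

\begin{lem}\label{gap}
\begin{enumerate}
\item $I-T$ takes a constant value $g$ on $\Sol(D,T)$, and $\langle g,\cdot\rangle$ is constant on $\Sol(D,T)$. If $D\cap\Fix(T)\ne\emptyset$, then $\Sol(D,T)=D\cap\Fix(T)$.
\item Let $U=\lambda T+(1-\lambda)T'$ with $0<\lambda<1$. Then
$$\Sol(D,U)\cap\Fix(T')=\Sol(D,T)\cap\Fix(T').$$
If this set is nonempty, it equals $\Sol(D,U)$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Add the variational inequalities of $x,y\in\Sol(D,T)$ and use Lemma \ref{basic}(1). This gives $x-Tx=y-Ty=g$, and the two inequalities then say that $\langle g,y-x\rangle=0$. A point of $D\cap\Fix(T)$ belongs to $\Sol(D,T)$ and forces $g=0$.

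(2) The identity holds because $I-U=\lambda(I-T)$ on $\Fix(T')$. Adding the inequalities of two points of $\Sol(D,U)$ and applying Lemma \ref{basic}(1) to $T$ and to $T'$, we see that $I-T'$ is constant on $\Sol(D,U)$. The last assertion follows.
\end{proof}

We turn to Borel classes in a separable metrizable space. The $\Sigma^0_1$ sets are the open sets. The $\Pi^0_j$ sets are the complements of $\Sigma^0_j$ sets, the $\Sigma^0_{j+1}$ sets are the countable unions of $\Pi^0_j$ sets, and $\Delta^0_j=\Sigma^0_j\cap\Pi^0_j$. A mapping is $\Sigma^0_j$-measurable if the preimages of open sets are $\Sigma^0_j$. It is enough to check this on each member of a countable cover by $\Sigma^0_j$ sets. We write $\Omega=\{0,1\}^{\N}$.

\begin{lem}[{\cite[Sections 22 and 24]{Kechris}}]\label{dst}
\begin{enumerate}
\item For $r\ge1$, a $\Sigma^0_{r+1}$-measurable real function on a separable metrizable space is an $r$-fold iterated pointwise limit of continuous functions.
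\item Let $m\ge2$. In $\Omega$, any two disjoint $\Pi^0_m$ sets are separated by a $\Delta^0_m$ set. There are two disjoint $\Sigma^0_m$ sets that are not so separated. In particular $\Sigma^0_m\ne\Delta^0_m$.
\end{enumerate}
\end{lem}

The following consequence will handle randomized methods.

\begin{lem}\label{random}
Let $m\ge2$, let $\Theta$ be a probability space and let $M_0,M_1\subset\Omega$. Let $g_{n_{m-1},\dots,n_1}:\Omega\times\Theta\to[0,1]$ be continuous in $\omega$ and measurable in $\theta$. Suppose that for each $\omega$ there is an event of probability greater than $2/3$ on which the $(m-1)$-fold iterated limit exists, and equals $0$ if $\omega\in M_0$ and $1$ if $\omega\in M_1$. Then a $\Delta^0_m$ set separates $M_0$ from $M_1$.
\end{lem}
\begin{proof}
Let $\mathcal L_0=\mathcal U_0$ consist of all functions $\Omega\times\Theta\to[0,1]$ that are continuous in $\omega$ and measurable in $\theta$. Let $\mathcal L_{j+1}$ consist of the countable suprema of members of $\mathcal U_j$, and $\mathcal U_{j+1}$ of the countable infima of members of $\mathcal L_j$. All these classes are lattices. By induction on $r\ge0$, an $r$-fold iterated limit of members of $\mathcal L_0$ agrees, wherever it exists, with a member of $\mathcal L_{r+1}$ and with a member of $\mathcal U_{r+1}$. Indeed, the last limit can be written both as $\sup_N\inf_{n\ge N}$ and as $\inf_N\sup_{n\ge N}$.

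Let $\E$ denote expectation in $\theta$. For $j\ge1$ and $t\in\R$,
$$\{\E g>t\}\in\Sigma^0_j\ \text{ if }g\in\mathcal L_j,\qquad \{\E g<t\}\in\Sigma^0_j\ \text{ if }g\in\mathcal U_j.$$
To see this, write $g\in\mathcal L_j$ as an increasing limit of $g_n\in\mathcal U_{j-1}$. If $j=1$, each $\E g_n$ is continuous by dominated convergence. If $j>1$, use induction and $\{\E g>t\}=\bigcup_{n,l}\{\E g_n\ge t+1/l\}$. The case of $\mathcal U_j$ is symmetric.

Now choose $g^-\in\mathcal L_m$ and $g^+\in\mathcal U_m$ that agree with the given limit where it exists. Then $|\E g^+-\E g^-|<1/3$ on $\Omega$. So the $\Pi^0_m$ sets $\{\E g^-\le1/3\}\supset M_0$ and $\{\E g^+\ge2/3\}\supset M_1$ are disjoint, and Lemma \ref{dst}(2) applies.
\end{proof}

Let $Z$ be a bounded closed convex set in a Hilbert space. A family $(L(\omega))_{\omega\in\Omega}$ of nonempty subsets of $Z$ is \emph{of class} $j$ if there are continuous affine functions $\ell_n$ and $\Sigma^0_j$ sets $E_n\subset\Omega$, $n\ge1$, such that
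$$L(\omega)=\{w\in Z:\ \ell_n(w)\le0\text{ for all $n$ with }\omega\in E_n\}.$$
Our first tool lowers the class by adding one coordinate.

\begin{prop}\label{lift}
Let $j\ge1$ and let $L$ be of class $j+1$ in $Z$. There is a family $K$ of class $j$ in $[0,1]\times Z$ such that, for every $\omega$, the set of minimizers of the first coordinate on $K(\omega)$ has the form $\{a\}\times L(\omega)$.
\end{prop}
\begin{proof}
Each $\Sigma^0_{j+1}$ set is a countable union of complements of $\Sigma^0_j$ sets. After repeating and rescaling the affine functions, we can therefore write
$$L(\omega)=\{w\in Z:\ \ell_n(w)\le0\text{ for all }n\notin J(\omega)\},\qquad J(\omega)=\{n:\omega\in E_n\},$$
with $E_n\in\Sigma^0_j$ and $\ell_n\le1$ on $Z$. For a set $J$ of positive integers put $a(J)=\sum_{n\in J}2^{-n}$. Let $K(\omega)$ consist of the points $(t,w)\in[0,1]\times Z$ such that
\begin{equation}\label{tilt}
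t\ge a(J),\qquad \ell_n(w)\le2^n\big(t-a(J)\big)
\end{equation}
for all finite $J\subset J(\omega)$ and all $n\notin J$. There are countably many pairs $(J,n)$, and the condition $J\subset J(\omega)$ defines a $\Sigma^0_j$ set.

Put $a=a(J(\omega))$. Every point of $K(\omega)$ has $t\ge a$. Consider \eqref{tilt} at $t=a$. If $n\in J(\omega)\setminus J$, then $2^n(a-a(J))\ge1$, so the constraint holds on all of $Z$. If $n\notin J(\omega)$, all finite $J\subset J(\omega)$ occur and $\inf_J(a-a(J))=0$. So the constraints with this $n$ together say exactly that $\ell_n(w)\le0$. Hence the section of $K(\omega)$ at $t=a$ is $L(\omega)$. In particular $K(\omega)\ne\emptyset$.
\end{proof}

For the second tool let $C\subset\R^d$, and let $\mathcal K$ be the space of nonempty closed convex subsets of $C$ with the Hausdorff metric. A mapping $D:Y\to\mathcal K$ is \emph{closed} if $\{(y,x):x\in D(y)\}$ is closed in $Y\times C$. We use three elementary facts.
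\begin{enumerate}
\item[(a)] A closed $D$ is $\Sigma^0_2$-measurable. Indeed $\max_{x\in D(y)}\langle v,x\rangle$ is upper semicontinuous in $y$, and the support values at countably many $v$ generate the topology of $\mathcal K$.
\item[(b)] If $D$ is continuous and the nonexpansive mappings $T(y)$ are jointly continuous in $(y,x)$, then $y\mapsto\Sol(D(y),T(y))$ is closed.
\item[(c)] $P_Du$ is a continuous function of $D\in\mathcal K$.
\end{enumerate}

\begin{prop}\label{dimension}
Let $Y$ be separable and metrizable, and let $e\ge1$ and $l\ge0$. Let $D:Y\to\mathcal K$ be closed, with $\dim D(y)\le e$ for all $y$. Let $T_1(y),\dots,T_l(y)$ be nonexpansive self-mappings of $C$, jointly continuous in $(y,x)$. Put $G_0=D$ and $G_i=\Sol(G_{i-1},T_i)$. Then $p(y)=P_{G_l(y)}u$ is $\Sigma^0_{e+1}$-measurable.
\end{prop}
\begin{proof}
A \emph{frame} is a tuple $B=(B_0,\dots,B_e)$ of closed balls with rational centers and radii such that any points $x_j\in B_j$ are affinely independent. The set $Y_B$ of all $y$ for which $D(y)$ meets every $B_j$ is closed. The countably many sets $Y_B$ have union $\{\dim D=e\}$.

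On $Y_B$ the affine hull of $D(y)$ depends continuously on $y$. Indeed, if $y_n\to y$, then points chosen in $D(y_n)\cap B_j$ converge along a subsequence to points of $D(y)\cap B_j$, and these span the affine hull of $D(y)$. We argue by induction on $e$.

\smallskip\noindent\textbf{Case $e=1$.} On $Y_B$ write the line containing $D(y)$ as $\{o+sv:s\in\R\}$. Here $v$ is the unit vector pointing from $B_0$ to $B_1$, and $o\perp v$. Both depend continuously on $y$. In the coordinate $s$, let $D(y)=[a_0,b_0]$. The function
$$\varphi_i(y,s)=s-\langle T_i(y)P_C(o+sv),v\rangle$$
is continuous and is nondecreasing in $s$. Its zeros form a nonempty interval $[a_i,b_i]$, bounded independently of $y$. All the $a_i,b_i$, $0\le i\le l$, are semicontinuous in $y$, hence $\Sigma^0_2$-measurable.

On $D(y)$ we have $\varphi_i=\langle x-T_ix,v\rangle$. So $G_i$ is the image of $[a_i,b_i]$ under the projection onto the interval $G_{i-1}$. It follows that $p$ is a continuous function of $o$, $v$ and the $a_i,b_i$, and thus is $\Sigma^0_2$-measurable on $Y_B$. Outside $\bigcup_BY_B$ we have $D(y)=\{p(y)\}$. For an open set $W$ this gives
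$$p^{-1}(W)=\{y:D(y)\subset W\}\cup\bigcup_B\big(Y_B\cap p^{-1}(W)\big).$$
The first set is open and the others are $\Sigma^0_2$.

\smallskip\noindent\textbf{Case $e\ge2$.} The set $\{\dim D<e\}$ is $\Pi^0_2$, hence $\Sigma^0_{e+1}$, and the induction hypothesis applies on it. It remains to treat one set $Y_B$. Let $\pi(y)$ be the orthogonal projection onto the linear span of $D(y)-D(y)$; it is continuous on $Y_B$. The possibly empty sets
$$D_i(y)=\{x\in D(y):\ \pi(y)(x-T_j(y)x)=0\text{ for }1\le j\le i\}$$
have closed graphs. If $D_i(y)\ne\emptyset$, then $G_i(y)=D_i(y)$. This follows by induction on $i$: the points of $D_i$ solve the variational inequality on $G_{i-1}=D_{i-1}$, and $I-T_i$ is constant on $G_i$ by Lemma \ref{gap}(1).

On the closed set $\{D_l\ne\emptyset\}$, $p$ is $\Sigma^0_2$-measurable by (a) and (c). The rest of $Y_B$ is covered by the $\Sigma^0_2$ sets
$$Y_{B,i}=\{y\in Y_B:\ D_{i-1}(y)\ne\emptyset,\ D_i(y)=\emptyset\},\qquad1\le i\le l.$$
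On $Y_{B,i}$ the constant value $g$ of $I-T_i$ on $G_i$ satisfies $\pi g\ne0$. Since $\langle g,\cdot\rangle$ is constant on $G_i$, we get $\dim G_i\le e-1$.

Let $Y'$ be the image of $Y_{B,i}$ under $\iota(y)=(y,D_{i-1}(y))\in Y\times\mathcal K$. By (b), $G_i$ is closed as a mapping on $Y'$. Apply the induction hypothesis to $G_i$ and $T_{i+1},\dots,T_l$. It shows that $p$ is $\Sigma^0_e$-measurable on $Y'$. By (a), $\iota$ is $\Sigma^0_2$-measurable, so the preimages under $\iota$ of $\Sigma^0_e$ sets are $\Sigma^0_{e+1}$. Hence $p$ is $\Sigma^0_{e+1}$-measurable on $Y_{B,i}$.
\end{proof}

\section{The Main results}
A \emph{randomized tower} is a family of towers of the same height, indexed by a point $\theta$ of a probability space. For each input and each of its algorithms, we require that the output and the points at which the successive questions are asked be weakly measurable in $\theta$. After an algorithm has stopped, these points are read as $u$. A tower can always be regarded as one of greater height by adding dummy indices.

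\begin{thm}\label{main}
Let $C$ be a bounded closed convex set of dimension $d$ in a Hilbert space, $2\le d\le\infty$, and let $u\in C$. Let $0\le c<k$ be integers and put
$$m=\min\{c+1,\ d-1\}.$$
With the notation \eqref{levels}, the following statements hold.
\begin{enumerate}
\item[(i)] Let $T_1:C\to C$ be nonexpansive or nonspreading, and let $T_2,\dots,T_k:C\to C$ be nonexpansive. For $\beta_2,\dots,\beta_k\in(0,1)$ and $x_1\in C$ define
\begin{equation}\label{scheme}
\left\{
\begin{array}{l}
V_{k+1}x=u,\qquad V_i=\beta_iV_{i+1}+(1-\beta_i)A_{T_i}\quad(2\le i\le k),\\[2pt]
x_{n+1}=\alpha_nV_2x_n+(1-\alpha_n)A_{T_1}x_n.
\end{array}
\right.
\end{equation}
Then $\lim_{\beta_k\to0}\cdots\lim_{\beta_2\to0}\lim_{n\to\infty}x_n=P_{F_k}u$.
\item[(ii)] There is a tower of height $m$ that converges strongly to $P_{F_k}u$ on every input with at most $c$ conflicts.
\item[(iii)] No tower of height less than $m$ converges, even with weak limits, to a point of $F_k$ on every firmly nonexpansive input with at most $c$ conflicts. No randomized tower of height less than $m$ does so with probability greater than $2/3$ on every such input.
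\end{enumerate}
\end{thm}

\noindent\textbf{Proof of (i).}
Each $V_i$ is a strict contraction. Let $z_i$ be the fixed point of $P_{F_i}V_{i+1}$. Lemma \ref{visc} gives $x_n\to z_1$. Lemma \ref{path}, with $D=F_{i-1}$ and $V=V_{i+1}$, gives $z_{i-1}\to z_i$ as $\beta_i\to0$. Finally $z_k=P_{F_k}u$.\qed

\medskip\noindent\textbf{Proof of (ii).}
We obtain height $c+1$ in Step 1, and height $d-1$ in Steps 2 and 3.

\smallskip\noindent\textbf{Step 1.} Height $c+1$ suffices.

\noindent\textit{Proof of Step 1.}
Let $i\le k$ and $\sigma\subset\{2,\dots,i\}$. Cut $T_1,\dots,T_i$ into $|\sigma|+1$ consecutive blocks, starting at $1$ and at the elements of $\sigma$. Replace each block by its arithmetic mean. Let $p(\sigma,i)$ be the projection of $u$ onto the solution set of this shorter hierarchy. By (i), a tower of height $|\sigma|+1$ converges to $p(\sigma,i)$ on every input. Lemma \ref{gap} and induction on $i$ give two facts.
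\begin{itemize}
\item If $\sigma$ is the set of conflicts among $2,\dots,i$, the shorter hierarchy has solution set $F_i$.
\item If $\sigma$ is the set of conflicts among $2,\dots,i-1$, then $i$ is a conflict if and only if $T_ip(\sigma,i)\ne p(\sigma,i)$.
\end{itemize}
The number
$$\chi(\sigma,i)=\lim_{n\to\infty}\min\big\{1,\ n\|p(\sigma,i)-T_ip(\sigma,i)\|\big\}\in\{0,1\}$$
is obtained with $|\sigma|+2$ limits, because $T_i$ is continuous.

Now let $\sigma\subset\{2,\dots,k\}$ with $|\sigma|\le c$, and put $\sigma_i=\{j\in\sigma:j<i\}$. For each $i\in\{2,\dots,k\}$ with $|\sigma_i|<c$, take the factor $\chi(\sigma_i,i)$ if $i\in\sigma$ and the factor $1-\chi(\sigma_i,i)$ otherwise. Let $\chi_\sigma$ be the product of these factors.

Suppose that the input has at most $c$ conflicts. If $\sigma$ is its set of conflicts, then $\chi_\sigma=1$. If not, the first index $i$ at which the two sets differ has $|\sigma_i|<c$ and contributes the factor $0$. Hence
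$$P_{F_k}u=\sum_{|\sigma|\le c}\chi_\sigma\,p(\sigma,k).$$
Every factor on the right uses at most $c+1$ limits, and finite sums and products commute with limits.

\smallskip
For the next two steps let $d<\infty$. We may assume that $C$ has nonempty interior in $H=\R^d$. Let $X$ be the set of all inputs. Consider the countably many tests ``$T_iq\in B$'', where $q\in C\cap\mathbb Q^d$ and $B$ is either $\{q\}$ or an open ball with rational center and radius. Each test takes one evaluation, and together they determine the input. Their results thus embed $X$ in $\{0,1\}^{\N}$. We give $X$ the induced topology. By nonexpansiveness, $(\mathbf T,x)\mapsto T_ix$ is jointly continuous.

\smallskip\noindent\textbf{Step 2.} The mapping $p(\mathbf T)=P_{F_k}u$ is $\Sigma^0_d$-measurable on $X$.

\noindent\textit{Proof of Step 2.}
Let $O_0=X$, and let $O_i$ be the set of inputs for which $\bigcap_{j\le i}\Fix(T_j)$ has nonempty interior. On $O_i$ this intersection is $F_i$, and its rational points are dense in it. Any finitely many of them remain common fixed points of $T_1,\dots,T_i$ for all nearby inputs. By convexity $O_i$ is open. Moreover $F_i$ is lower semicontinuous and closed on $O_i$, hence continuous there. In particular $p$ is continuous on $O_k$.

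On $O_{i-1}\setminus O_i$ the mapping $F_i$ is closed, by (b). Its dimension is at most $d-1$: by Lemma \ref{gap}(1), it either equals $\bigcap_{j\le i}\Fix(T_j)$ or lies in a hyperplane. Proposition \ref{dimension} with $e=d-1$ shows that $p$ is $\Sigma^0_d$-measurable on $O_{i-1}\setminus O_i$. These sets and $O_k$ are $\Sigma^0_2$ and cover $X$. Since $d\ge2$, the claim follows.

\smallskip\noindent\textbf{Step 3.} Height $d-1$ suffices.

\noindent\textit{Proof of Step 3.}
By Lemma \ref{dst}(1), $p$ is a $(d-1)$-fold iterated limit of continuous mappings $X\to\R^d$. It remains to replace each innermost convergent sequence $(f_j)$ by a sequence of algorithms with the same limit.

Let $W_n(\mathbf T)$ be the set of inputs that agree with $\mathbf T$ on the first $n$ tests. The $n$th algorithm performs these tests. It takes the largest $j\le n$ for which $f_j$ has oscillation at most $1/j$ on $W_n(\mathbf T)$, and returns the value of $f_j$ at a preassigned point of that set. If there is no such $j$, it returns $u$. By continuity, $j\to\infty$ as $n\to\infty$. The output is within $1/j$ of $f_j(\mathbf T)$, so it has the required limit.\qed

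\medskip\noindent\textbf{Proof of (iii).}
We may assume that $m\ge2$. Suppose that a randomized tower of height $m-1$ has the stated property; this includes the deterministic case. Since $m+1\le d$, after a translation and a dilation there are orthonormal vectors $e_0,\dots,e_m$ such that, with $Z=[0,1]e_m$,
\begin{equation}\label{cube}
\Big\{\sum_{i=0}^{m-1}t_ie_i+w:\ |t_i|\le1,\ w\in Z\Big\}\subset C.
\end{equation}
By Lemma \ref{dst}(2), there are disjoint $\Sigma^0_m$ sets $M_0,M_1\subset\Omega$ that no $\Delta^0_m$ set separates. Put
$$L(\omega)=\{0\}\text{ on }M_0,\qquad L(\omega)=\{e_m\}\text{ on }M_1,\qquad L(\omega)=Z\text{ elsewhere}.$$
This family is of class $m$. Steps 1--3 apply to any family $L$ of class $m$ in any bounded closed convex set $Z$ that is orthogonal to $e_0,\dots,e_{m-1}$ and satisfies \eqref{cube}.

\smallskip\noindent\textbf{Step 1.} For $h\in(0,1)$ and $\omega\in\Omega$ there is a firmly nonexpansive input with $m-1$ conflicts for which $F_k$ is a translate of $L(\omega)$ by a vector in the span of $e_0,\dots,e_{m-1}$.

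\noindent\textit{Proof of Step 1.}
Apply Proposition \ref{lift} $m-1$ times. We obtain a family $K$ of class $1$ in
$$Q=\Big\{\sum_{i=1}^{m-1}t_ie_i+w:\ 0\le t_i\le1,\ w\in Z\Big\}$$
such that minimizing $t_1,\dots,t_{m-1}$ over $K(\omega)$, in this order, leaves a translate of $L(\omega)$. Open subsets of $\Omega$ are countable unions of clopen sets. So
$$K(\omega)=\{y\in Q:\ \ell_j(y)\le0\text{ for all $j$ with }\omega\in E_j\}$$
with clopen sets $E_j$. Let $I_n(h)=2^{-n}\lfloor2^nh\rfloor+[0,2^{-n}]$ and
$$K_n(h,\omega)=\{te_0+y:\ t\in I_n(h),\ y\in Q,\ \ell_j(y)\le0\text{ for all $j\le n$ with }\omega\in E_j\}.$$
These are closed convex subsets of $C$ with intersection $he_0+K(\omega)$. For $N\in\N\cup\{\infty\}$ define the continuous convex function
\begin{equation}\label{fdef}
f_{h,\omega,N}(x)=\sup_{n\in\N,\ n\le N}2^{-n}\dist\big(x,K_n(h,\omega)\big)^2,\qquad x\in H.
\end{equation}
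The projection $P_C$ increases neither this function nor the distance to a point of $C$. So its proximal mapping sends $C$ into $C$. Let $\mathbf T(h,\omega,N)$ be the input
$$T_1=\prox_{f_{h,\omega,N}},\qquad T_{i+1}x=P_C(x-e_i)\ \ (1\le i<m),\qquad T_i=I\ \ (m<i\le k).$$
All these mappings are firmly nonexpansive.

For $N=\infty$, the set $F_1$ is the set of minimizers of \eqref{fdef}, that is, $he_0+K(\omega)$. By \eqref{cube}, $x-T_{i+1}x=e_i$ on $F_1$ for $1\le i<m$. Thus the conflicts are exactly $2,\dots,m$, and $F_{i+1}$ is the set of minimizers of $t_i$ on $F_i$. So $\mathbf T(h,\omega,\infty)$ is the required input.

\smallskip
A single exact value of $T_1$ could in principle reveal all of $\omega$. The next two steps exclude this.

\smallskip\noindent\textbf{Step 2.} Fix $h$, $\omega$ and $x\in H$ with $\langle x,e_0\rangle\ne h$. There are $N_0\in\N$ and a neighborhood $W$ of $\omega$ such that $\prox_{f_{h,\omega',N}}x$ is the same for all $\omega'\in W$ and all $N_0\le N\le\infty$.

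\noindent\textit{Proof of Step 2.}
Put $f=f_{h,\omega,\infty}$ and $y=\prox_fx$. Suppose that $f(y)=0$. Then $y\in he_0+K(\omega)$ and $0\le f\le\|\cdot-y\|^2$. Hence $\partial f(y)=\{0\}$ and $x=y$, contrary to $\langle x,e_0\rangle\ne h$.

So some term of \eqref{fdef}, say the one with index $n_0$, has a value $\eta>0$ at $y$. Let $R=1+\sup_{z\in C}\|y-z\|$, and choose $N_0\ge n_0$ with $2^{-N_0}R^2<\eta$. Near $y$, the term with index $n_0$ exceeds $2^{-n}\dist(\cdot,D)^2$ for all $n>N_0$ and all nonempty $D\subset C$.

Let $W$ consist of the points that belong to the same sets among $E_1,\dots,E_{N_0}$ as $\omega$. For $\omega'\in W$ and $N\ge N_0$, the function $f_{h,\omega',N}$ coincides with $f$ near $y$. It therefore has the subgradient $x-y$ at $y$, and its proximal mapping sends $x$ to $y$.

\smallskip\noindent\textbf{Step 3.} There is $h\in(0,1)$ such that, for almost every $\theta$, the output of each algorithm of the tower on $\mathbf T(h,\omega,\infty)$ is a locally constant function of $\omega$.

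\noindent\textit{Proof of Step 3.}
For fixed $n$ there are only finitely many sets $K_n(h,\omega)$. So the inputs $\mathbf T(h,\omega,N)$ with $N<\infty$ form a countable set $\mathcal A$. For an algorithm of the tower, an input in $\mathcal A$ and $j\in\N$, consider the $e_0$-coordinate of the point of the $j$th question. These are countably many real random variables. Choose $h\in(0,1)$ that is an atom of none of their distributions. For $\theta$ outside one null set, no algorithm asks a question in the hyperplane $\{\langle\cdot,e_0\rangle=h\}$ on any input in $\mathcal A$.

Fix such a $\theta$, an algorithm and $\omega$. Suppose that on $\mathbf T(h,\omega,\infty)$ the algorithm asks a question in this hyperplane, and take the first one. By Step 2, the earlier questions get the same answers from $\mathbf T(h,\omega,N)$ for a large finite $N$. The algorithm then asks the same question on an input in $\mathcal A$, which is impossible.

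So all its questions, finitely many, lie outside the hyperplane. By Step 2 again, the answers and hence the output do not change when $\omega$ varies in a neighborhood.

\smallskip\noindent\textbf{Step 4.} The sets $M_0$ and $M_1$ are separated by a $\Delta^0_m$ set.

\noindent\textit{Proof of Step 4.}
Fix $h$ as in Step 3 and discard the null set. Apply the weakly continuous function
$$\psi(x)=\min\{1,\max\{0,\langle x,e_m\rangle\}\}$$
to the outputs of the tower on $\mathbf T(h,\omega,\infty)$. We get functions that are continuous in $\omega$ and measurable in $\theta$. Each of these inputs has $m-1\le c$ conflicts. So with probability greater than $2/3$ the iterated limit exists and belongs to $\psi(F_k)$. By Step 1, this set is $\{0\}$ on $M_0$ and $\{1\}$ on $M_1$. Lemma \ref{random} gives the claim.

This contradicts the choice of $M_0$ and $M_1$.\qed

\medskip
Many results in the literature ask for less than convergence. We say that a tower \emph{approaches} $F_k$ if all the limits in \eqref{tower} except possibly the outermost exist, and the resulting sequence $(y_{n_r})$ satisfies $\dist(y_{n_r},F_k)\to0$.

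\begin{thm}\label{approach}
Let $C$ be a bounded closed convex set of dimension $d$ in a Hilbert space $H$, and let $k\ge2$. The least height of a tower that approaches $F_k$ on every input is
\begin{enumerate}
\item[(i)] $\min\{k-1,d-1\}$, if $2\le d<\infty$;
\item[(ii)] $k$, if $H$ is infinite-dimensional and $C$ has nonempty interior.
\end{enumerate}
Both lower bounds hold already for firmly nonexpansive inputs with a unique hierarchical fixed point.
\end{thm}

\noindent\textbf{Proof of (i).}
If $T_k$ is the constant mapping $u$, then $F_k=\{P_{F_{k-1}}u\}$. A tower that approaches $F_k$ thus yields one that converges to $P_{F_{k-1}}u$. Theorem \ref{main}(iii), for $k-1$ mappings, gives the lower bound.

Height $d-1$ suffices by Theorem \ref{main}(ii). To reach height $k-1$, put $\beta_{k-1}=\beta_k=\beta$ in \eqref{scheme}; if $k=2$, define $V_1$ by the same formula as the other $V_i$. Let $z_\beta$ be the fixed point of $P_{F_{k-2}}V_{k-1}$. For $k\ge3$, the proof of Theorem \ref{main}(i) obtains $z_\beta$ with $k-2$ limits. For $k=2$, $V_1$ has Lipschitz constant at most $1-\beta^2$, so a known number of Picard steps gives $z_\beta$ to within $\beta$.

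Let $z$ be a cluster point of $z_\beta$ as $\beta\to0$, and use \eqref{pathineq} with $V=V_k$. The first inequality gives $z\in F_{k-1}$. The second gives $\langle z-A_{T_k}z,y-z\rangle\ge0$ for all $y\in F_{k-1}$. So $z\in F_k$, and $\dist(z_\beta,F_k)\to0$ by compactness.\qed

\medskip\noindent\textbf{Proof of (ii).}
Height $k$ suffices by Theorem \ref{main}(i). For the lower bound put $m=k$. After a translation and a dilation, \eqref{cube} holds with $Z$ the closed unit ball of a closed subspace $H_0\perp e_0,\dots,e_{k-1}$ that has an orthonormal basis $(v_j)_{j\in\N}$.

Choose a $\Sigma^0_k$ set $M\subset\Omega$ that is not $\Delta^0_k$. It is a countable union of $\Pi^0_{k-1}$ sets, hence a disjoint union of $\Delta^0_k$ sets $M^{(j)}$. Put
$$L(\omega)=\{v_j\}\text{ on }M^{(j)},\qquad L(\omega)=\{0\}\text{ outside }M.$$
This family is of class $k$. It is defined by the constraints $\langle w,v_j\rangle\ge1$ for $\omega\in M^{(j)}$ and $\pm\langle w,v_j\rangle\le0$ for $\omega\notin M^{(j)}$.

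Given a tower of height $k-1$, apply Steps 1--3 of the proof of Theorem \ref{main}(iii). For the resulting inputs $F_k$ is a single point, so approaching $F_k$ means strong convergence. Apply $\psi(x)=\min\{1,\|P_{H_0}x\|\}$ to the outputs. If the tower approached $F_k$ on all these inputs, the iterated limit would be the indicator function of $M$. By Lemma \ref{random}, $M$ would be $\Delta^0_k$, a contradiction.\qed

\begin{rem}
For $k=2$ and $d\ge3$, Theorem \ref{main}(iii) shows that the double limit of Theorem \ref{xu} is optimal. Since firmly nonexpansive mappings are nonspreading, two limits are also necessary and sufficient for a pair $T_1=S$, $T_2=T$ as in Theorem \ref{cmrs} when no common fixed point is assumed. For one fixed input, an iterated strong limit can of course be replaced by a diagonal sequence. The theorem says that no rule finds such a sequence from the values of the mappings.
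\end{rem}

\begin{rem}
The lower bounds carry over to smooth convex minimization. Let $\phi$ be the Moreau envelope of a function $f$ as in \eqref{fdef}. It is convex, has a $1$-Lipschitz gradient and has the same minimizers as $f$. With $y=\prox_fx$ we have $\phi(x)=f(y)+\frac12\|x-y\|^2$ and $\nabla\phi(x)=x-y$. So Steps 2 and 3 of the proof of Theorem \ref{main}(iii) apply to methods that evaluate $\phi$ and $\nabla\phi$. For example, take $m=2$ and minimize $\phi$, $\langle\cdot,e_1\rangle$ and $\langle\cdot,e_2\rangle$, in this order, over $[-1,1]^3$. The third optimal value is $0$ on $M_0$ and $1$ on $M_1$. By Lemma \ref{random}, no first-order method produces a sequence that converges to this value for every convex $\phi$ with $1$-Lipschitz gradient.
\end{rem}

\begin{rem}
The tower of height $c+1$ is explicit. The tower of height $d-1$ comes from an existence theorem, and it uses the exact tests $T_iq=q$. Its role is to show that the lower bound is sharp; we do not propose it as a numerical method.
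\end{rem}

\end{document}
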